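# When event-triggering pays off in a multi-hop network: A characterization for single-integrator agents with a leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one noisy integrator, optimal event-triggered control has a three times smaller cost than periodic control at the same transmission rate. We determine which networks preserve this advantage. We consider single-integrator agents with independent Brownian disturbances whose inputs are computed by a leader. Information reaches the leader over a connected graph without loss or delay. Every hop is counted, while the downlink from the leader is free. The cost is any quadratic form with constant diagonal, which includes the deviation from consensus and the error in tracking the average. We compare the best time-triggered schedule with the best of all causal protocols on arbitrarily fine time grids. The ratio of their costs lies between 1 and 3, and both extremes are characterized by the largest fraction $\ell$ of agents that are leaves of a spanning tree. The ratio tends to 1 if and only if $\ell\to0$, and to 3 if and only if $\ell\to1$, uniformly in the network size and the cost matrix. In particular, no event-triggered protocol retains a fixed advantage on long paths or rings, even if it uses feedback and encodes information in silence and timing.

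## 1. Introduction

The quantitative case for event-triggered control (ETC) goes back to Åström and Bernhardsson [1]. For a single integrator, level triggering has one third of the cost of time-triggered control (TTC) at the same average rate. Guo and Kostina [2] showed, under regularity conditions on the sampling policy, that this rule remains optimal when the receiver also draws conclusions from silence. For multi-agent systems, the survey [3] lists performance comparisons of this kind as an open problem.

Meister, Aurzada, Lifshits and Allgöwer [4] found that the advantage can disappear. In their consensus problem, every event resets all agents, and level triggering loses to periodic triggering in sufficiently large networks. Later work examined the role of the norm in the triggering rule [5] and of the information available to the controllers [6]. Contention for a shared medium can also harm ETC [7,8]. Recent design methods address performance constraints [9] and shared capacity limits [10].

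Two questions raised in [4] motivate this paper: under which circumstances does ETC provably help in a distributed system, and what is the role of the topology? In [4], flooding the network counts as one event, and the graph cancels from the comparison. Moreover, the failure of one triggering rule leaves open whether another would succeed. We therefore count every transmission and optimize over all protocols. We do so in an architecture where a leader computes the inputs and distributes them for free, and where the cost matrix has constant diagonal.

Our main contribution is a characterization of the networks on which the advantage vanishes, and of those on which the full factor of three survives. Both are decided by the fraction of agents that can be relieved of relaying. To our knowledge, this is the first such characterization for optimal ETC against optimal TTC. The protocols that achieve our lower bounds on the gain are simple, and the work lies in the two converses. The main new tool states that, along a long chain of relays, the mean-square error of any protocol is essentially at least the sum of the truncated ages of information. A relation between error and age is known for signal-independent sampling, and it fails for signal-dependent sampling of a single source [11].

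We borrow rearrangement arguments from remote estimation [2,12,13], the rectangle property from communication complexity [14], and an entropy bound on selection bias in the manner of [15]. One choice of scales uses the energy-increment argument familiar from regularity lemmas.

Section 2 fixes notation, and Section 3 states the problem. Section 4 contains the results, which Section 5 applies to examples. Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let $\mathcal G$ be a connected undirected simple graph on $\{0,1,\dots,N\}$. Node $0$ is the *leader*, and the other nodes are *agents*. The *leaf fraction* is
$$\ell=\ell(\mathcal G):=\frac1N\max_{\text{spanning trees}}\#\{\text{agents that are leaves of the tree}\}\in(0,1].$$
A *chain* is a set of agents of degree two that induces a path. The *closed neighborhood* of a node consists of the node and its neighbors. We use the following result of Bankevich and Karpov [16, Theorem 1]: a connected graph with at least two nodes, $s$ of which have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves.

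We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm, $H$ for Shannon entropy in nats, and $H_2$ for the binary entropy function. The heat semigroup is $P_\tau w(x)=\mathbb E[w(x+\sqrt\tau Z)]$ with $Z$ standard normal.

For a finite measure $\mu$ on $\mathbb R$ with a density, $\mu^*$ denotes its symmetric decreasing rearrangement. A point mass is rearranged by moving it to the origin. Rearrangement preserves the order of densities. Let $f,w\ge0$ be bounded and even, with $f$ nondecreasing and $w$ nonincreasing on $[0,\infty)$. The inequalities of Hardy–Littlewood and Riesz [17, Chapter 3] give, for all $c\in\mathbb R$,
$$\int f\,d\mu^*\le\int f(x-c)\,\mu(dx),\qquad \int w\,d\big(\mu*\mathcal N(0,\tau)\big)^*\le\int P_\tau w\,d\mu^*.\tag{1}$$

## 3. Problem formulation

### 3.1. Setup

The agents follow
$$dx_i=u_i\,dt+dv_i,\qquad x_i(0)=0,$$
with independent standard Brownian motions $v_i$.

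A *protocol* specifies deterministic round times $0<t_1\le t_2\le\dots$ that tend to infinity. They may be arbitrarily close, and repeated times permit relaying without delay. All nodes know a random variable $\zeta$ that is independent of the noise. In every round, each agent emits a *symbol*, which all its neighbors hear. The symbol is either silence or a message from an arbitrary standard Borel space. Only messages count as transmissions.

The symbol of agent $i$ in round $r$ may be any measurable function of

- $\zeta$ and the path of $v_i$ up to time $t_r$,
- the symbols of its neighbors in earlier rounds,
- the symbols that the leader has heard in earlier rounds (the free *downlink*).

The leader computes the inputs, which may be impulsive. That is, $\int_0^tu\,ds$ is a function of $\zeta$ and the symbols that the leader has heard up to time $t$. Because of the downlink, observing $x_i$ is equivalent to observing $v_i$.

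Let $n_i(s,t]$ count the transmissions of agent $i$ in $(s,t]$. Cost and rate are
$$J:=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[x(t)^\top Qx(t)]\,dt,\qquad R:=\limsup_{M\to\infty}\frac1M\sum_{i=1}^N\mathbb E\,n_i(0,M].$$
Throughout, $Q$ is positive semi-definite with constant positive diagonal, normalized to $Q_{ii}=1$. Up to scaling, this covers the following cases.

1. *Laplacian cost.* This is the cost $x^\top Lx$ of [4], for the Laplacian $L$ of a regular graph on the agents.
2. *Deviation from consensus.* This is $\sum_i(x_i-\bar x)^2$, where $\bar x$ is the average state and $N\ge2$. Here $\|Q\|\le2$.
3. *Average tracking.* If all entries of $Q$ equal one, the leader has to estimate $\sum_iv_i$. This is dynamic average consensus, cf. [18], in which the agents adopt the leader's estimate.

**Remark 1.** Some restriction on the inputs is necessary, since an agent that may use its own state at all times can cancel its noise. In [4], the use of local states is restricted to global events. Here, inputs depend on communicated information, and nothing forces the agents to transmit simultaneously.

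### 3.2. The gain of event-triggering

A protocol is *time-triggered* if $\zeta$ alone determines who transmits in which round. It need not be periodic. ETC may use any protocol. Let $J_{\rm TT}(\bar R)$ and $J_{\rm ET}(\bar R)$ be the infima of $J$ over the two classes subject to $R\le\bar R$.

By Brownian scaling, slowing a protocol down by a factor $c$ turns $(J,R)$ into $(cJ,R/c)$. Hence $C_{\rm TT}:=\bar RJ_{\rm TT}(\bar R)$ and $C_{\rm ET}:=\bar RJ_{\rm ET}(\bar R)$ do not depend on $\bar R>0$. We study the *gain*
$$\Gamma=\Gamma(\mathcal G,Q):=\frac{J_{\rm TT}(\bar R)}{J_{\rm ET}(\bar R)}=\frac{C_{\rm TT}}{C_{\rm ET}}.$$
It is also the factor by which ETC can reduce the rate at equal cost.

## 4. Main results

We first reduce lower bounds on the cost to statements about groups of agents. We then treat the two classes of protocols.

### 4.1. Preliminaries

Write $Q_{ij}=\xi_i^\top\xi_j$ with unit vectors $\xi_i\in\mathbb R^{\operatorname{rank}Q}$. For a set $U$ of agents, let $S_U(t):=\sum_{i\in U}\xi_iv_i(t)$. Let $\partial U$ consist of the agents in $U$ with a neighbor outside $U$, possibly the leader.

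The *outside view* $O_U(t)$ consists of $\zeta$, the entire noise paths outside $U$, and the symbols of $\partial U$ up to time $t$. By induction over the rounds, it determines the downlink and all symbols emitted outside $U$ up to time $t$. Define
$$e_U(t):=S_U(t)-\mathbb E[S_U(t)\mid O_U(t)],\qquad D_U(t):=\mathbb E|e_U(t)|^2.$$
In all lower bounds on the cost, we assume that each message also contains the sender's noise path so far. This changes neither $J$ nor $R$, as the receivers can ignore the addition.

**Lemma 1.** *Let $U_1,\dots,U_r$ partition $U$. Let $\mathcal C$ be generated by $O_U(t)$ and the symbols of all $\partial U_q$ up to time $t$. Then $\mathbb E[S_{U_q}(t)\mid O_{U_q}(t)]=\mathbb E[S_{U_q}(t)\mid\mathcal C]$, and*
$$D_U(t)=\sum_qD_{U_q}(t)+\mathbb E\Big|e_U(t)-\sum_qe_{U_q}(t)\Big|^2.\tag{2}$$

**Proof.** Given $\zeta$ and the noise outside $U$, the noises of the groups are independent. Reveal the symbols of the sets $\partial U_q$ one at a time, in the order of the rounds. Each is a function of the data revealed so far and the noise of a single group, because everything its sender has heard can be recomputed from these. Conditioning on such a variable preserves conditional independence. Thus the groups are independent given $\mathcal C$.

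The view $O_{U_q}(t)$ carries the same information as $\mathcal C$ together with the noise of the other groups. This proves the first claim. Given $\mathcal C$, the errors $e_{U_q}(t)$ are therefore independent and centered, while $e_U(t)-\sum_qe_{U_q}(t)$ is $\mathcal C$-measurable. This gives (2). □

We attach the price $1/2$ to each transmission and set
$$\varphi(U):=\liminf_{M\to\infty}\frac1M\Big(\int_0^MD_U(t)\,dt+\frac12\sum_{i\in U}\mathbb E\,n_i(0,M]\Big).$$

**Lemma 2.** *Let $c>0$, and let $(U_q)$ partition the agents. If $\sum_q\varphi(U_q)\ge cN$ for every protocol, then $C_{\rm ET}\ge c^2N^2/2$. The analogous statement holds for TTC.*

**Proof.** The outside view of the set of all agents is the leader's information. Hence (2) gives $\mathbb E[x(t)^\top Qx(t)]\ge\sum_qD_{U_q}(t)$, so that $J+R/2\ge cN$. Take $\bar R=cN$. □

The *truncated age* $A_i(t)$ is the minimum of $1$ and the time since the last transmission of agent $i$, or since time $0$ if there was none. As $\int_0^T\min\{s,1\}\,ds\ge T-1/2$ for all $T\ge0$, every realization satisfies
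$$\int_0^MA_i(t)\,dt+\tfrac12n_i(0,M]\ge M-\tfrac12.\tag{3}$$

### 4.2. Time-triggered control

Root a spanning tree at the leader, and let each agent keep a reported value $\hat v_i$. In a *sweep*, the agents act at one time instant, children before parents. Each agent updates $\hat v_i$ and sends its parent the sum of $\xi_j\hat v_j$ over its subtree. The leader then chooses an impulse such that
$$x^\top Qx=\Big|\sum_i\xi_i(v_i-\hat v_i)\Big|^2.\tag{4}$$

**Theorem 1.** *In the setting of Section 3, $C_{\rm TT}=N^2/2$ for every $\mathcal G$ and $Q$. Periodic sweeps on any spanning tree are optimal.*

**Proof.** Sweeps at integer times with the update $\hat v_i=v_i$ give $J=N/2$ and $R=N$. Conversely, consider any time-triggered protocol and condition on $\zeta$. The increment of $v_i$ since the last transmission of agent $i$ is independent of its earlier path and of $O_{\{i\}}(t)$. Thus $D_{\{i\}}(t)\ge\mathbb EA_i(t)$, and (3) gives $\varphi(\{i\})\ge1$. Apply Lemma 2. □

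In particular, the hypothesis of Lemma 2 implies $\Gamma\le c^{-2}$.

### 4.3. Event-triggered control

The leaves of the tree carry no information of others, so they can choose which sweeps to join.

**Proposition 1.** *We have*
$$\Gamma\ge\max\Big\{1+\frac\ell6,\ \frac{3}{\big(\ell+\sqrt{3(1-\ell)}\big)^2}\Big\}.\tag{5}$$

**Proof.** Take a tree with $\ell N$ leaf agents, and sweep at integer times. The other agents always report $\hat v_i=v_i$. A leaf transmits only if its reported value changes. Under both rules below, the errors $v_i-\hat v_i$ are independent and centered. By (4), each agent then contributes to $J$ the amount $1/2$ plus its long-run mean-square error just after a sweep.

First, let a leaf set $\hat v_i=v_i$ at a sweep only if $|v_i-\hat v_i|>1/2$. Its error after the sweeps is a Markov chain on $[-1/2,1/2]$ that regenerates at zero. The long-run probability of silence is $q\ge\mathbb P(0\le Z\le1)>1/3$, and the mean-square error is at most $q/4$. Therefore,
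$$JR\le\tfrac12N^2(1+\ell q/2)(1-\ell q)\le\tfrac12N^2(1-\ell/6).$$

Second, let a leaf run level triggering internally: it sets $y_i=v_i$ whenever $|v_i-y_i|$ reaches $\Delta$. At a sweep it reports $\hat v_i=y_i$. The internal events have rate $\Delta^{-2}$, and $\mathbb E(v_i(t)-y_i(t))^2\to\Delta^2/6$ by [1] and the key renewal theorem. Hence
$$JR\le N^2\Big(\frac12+\frac{\ell\Delta^2}6\Big)\Big(1-\ell+\frac\ell{\Delta^2}\Big).$$
The infimum over $\Delta$ is $N^2(\ell+\sqrt{3(1-\ell)})^2/6$. Now use $C_{\rm ET}\le JR$ and Theorem 1. □

These protocols need only point-to-point messages of $\operatorname{rank}Q$ real numbers, and their triggering decisions are local.

We turn to the converses. Part (a) of the next lemma is the single-loop optimum of [1,2], adapted to our model. Part (b) shows that an agent and all its possible relays cannot attain this optimum simultaneously.

**Lemma 3.** *Let $\kappa:=1/\sqrt3$. There are constants $\delta_n>0$, depending only on $n$, such that every protocol satisfies the following.*

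*(a) $\varphi(\{j\})\ge\kappa$ for every agent $j$.*

*(b) If $U$ is the closed neighborhood of an agent that is not adjacent to the leader, and $|U|\le n$, then $\varphi(U)\ge\kappa|U|+\delta_n$.*

**Proof.** See Appendix A.

The next lemma is the central step.

**Lemma 4.** *For every protocol, every chain $U$ of $k$ agents and every $t\ge1$, the inequality*
$$D_U(t)\ge\sum_{i\in U}\mathbb EA_i(t)-\varepsilon k\tag{6}$$
*holds in each of the following cases:*

*(a) $k\ge2$ and $\varepsilon=5(\|Q\|\ln k/k)^{1/3}$;*

*(b) $\varepsilon>0$ is arbitrary and $k=k(\varepsilon)$ is a suitable integer that depends only on $\varepsilon$.*

*In both cases, (3) yields $\varphi(U)\ge(1-\varepsilon)k$.*

**Proof.** See Appendix B.

**Remark 2.** A silent agent does not stop the flow of information. In average tracking, for example, an agent may remain silent exactly when the partial sum it should forward is close to zero. The leader can then know the sum accurately although the relay chain is broken. Part (b) shows that such devices yield no gain proportional to the length of the chain.

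It remains to find chains and neighborhoods in the graph.

**Lemma 5.** *(a) At most $4\ell N$ agents have degree different from two. The other agents form at most $5\ell N$ maximal chains.*

*(b) Let $\ell\le1-\varepsilon$, and let the integer $d\ge2$ satisfy $(2+\ln d)/d\le\varepsilon/6$. Then at least $\varepsilon N/(6d^3)$ agents not adjacent to the leader have pairwise disjoint closed neighborhoods of size at most $d$.*

**Proof.** See Appendix C.

We can now state the main theorem.

**Theorem 2.** *In the setting of Section 3, the gain satisfies (5) and $\Gamma\le3$. Moreover, for every $\varepsilon\in(0,1)$ there is a $\delta>0$, independent of $N$, $\mathcal G$ and $Q$, such that*
$$\ell\le\delta\ \Longrightarrow\ \Gamma\le1+\varepsilon,\qquad\qquad \ell\le1-\varepsilon\ \Longrightarrow\ \Gamma\le3-\delta.$$
*Consequently, along any sequence of connected graphs and cost matrices with unit diagonal,*
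$$\Gamma\to1\iff\ell\to0,\qquad\qquad\Gamma\to3\iff\ell\to1.$$

**Proof.** The partition into single agents and Lemma 3(a) give $\Gamma\le\kappa^{-2}=3$.

For the first implication, let $\varepsilon'\in(0,1)$ and $k=k(\varepsilon')$. Cut each maximal chain into chains of $k$ agents and a remainder of fewer than $k$ agents. By Lemma 5(a), at most $5k\ell N$ agents lie outside the chains of length $k$. Treat these as single agents. Lemma 4(b) gives
$$\sum_q\varphi(U_q)\ge(1-\varepsilon')(1-5k\ell)N.$$
If $\ell\le\varepsilon'/(5k)$, then $\Gamma\le(1-\varepsilon')^{-4}$. This is at most $1+\varepsilon$ for small $\varepsilon'$.

For the second implication, choose $d=d(\varepsilon)$ as in Lemma 5(b). Partition the agents into the neighborhoods found there and single agents. Lemma 3 gives
$$\Gamma\le\big(\kappa+\varepsilon\delta_d/(6d^3)\big)^{-2}<3.$$
The equivalences follow from the two implications and (5). □

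If $\|Q\|$ is bounded, as it is for the two consensus costs, we also obtain a rate.

**Corollary 1.** *There is an absolute constant $c$ such that $\Gamma\le1+c\,\big(\|Q\|\,\ell\ln(e/\ell)\big)^{1/3}$.*

**Proof.** Set $z:=(\|Q\|\ell\ln(e/\ell))^{1/3}\ge\ell$. Let $k_q$ be the sizes of the maximal chains with at least two agents. By Lemma 5(a), these chains miss at most $9\ell N$ agents. Since $\ln k\le\ell k+\ln(1/\ell)$, we have $\sum_q\ln k_q\le5\ell N\ln(e/\ell)$. By Hölder's inequality, the total loss in Lemma 4(a) is at most
$$5\|Q\|^{1/3}\Big(\sum_qk_q\Big)^{2/3}\Big(\sum_q\ln k_q\Big)^{1/3}\le9zN.$$
Thus $\Gamma\le(1-18z)^{-2}$ for $z\le1/36$. For larger $z$, use $\Gamma\le3$. □

## 5. Examples

Consider the Laplacian cost of [4] on a connected $d$-regular graph of agents, with the leader attached to one of them. Then $Q=L/d$ and $\|Q\|\le2$.

1. *Rings.* For $d=2$, we have $\ell=2/N$. Hence $\Gamma=1+O((\ln N/N)^{1/3})$.
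2. *Fixed degree $d\ge3$.* Lemma 5(a) gives $\ell\ge1/4$. Every leaf agent has an agent as its parent, and a parent has at most $d$ children, so $1-\ell\ge1/(d+1)$. Thus $25/24\le\Gamma\le3-\delta(d)$ for all $N$, with $\delta(d)>0$.
3. *Growing degree.* The two domination facts in Appendix C give $1-\ell\le3(1+\ln d)/d$. Hence $\Gamma=3-O(\sqrt{\ln d/d})$, uniformly in $N$.

Finally, attach any number of disjoint paths of $k$ agents to the leader, and let $Q$ be any admissible matrix. Then $\ell=1/k$. The gain equals 3 for $k=1$ and tends to 1 as $k\to\infty$, uniformly in the number of paths. A large number of agents alone therefore does not remove the advantage.

## 6. Conclusion

For single-integrator agents controlled by a leader over a multi-hop network, the advantage of optimal ETC is governed by how many agents must relay. It vanishes exactly when almost all of them must, and it reaches the single-loop factor of three exactly when almost none must. On long chains, simultaneous periodic updates are asymptotically optimal among all protocols of our model.

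We have not determined the exact gain between the two extremes. For general $Q$, the chain length $k(\varepsilon)$ in our proof is extremely large, and we do not claim that the rate in Corollary 1 is sharp. Costs with unequal diagonal entries, a charged downlink and communication delays remain open.

## Appendix A. Proof of Lemma 3

Let $\theta:=3^{1/4}$, $f(x):=\min\{x^2,\theta^2\}$ and $w(x):=(\theta^2-x^2)_+^2/6$. Then $0\le w\le w(0)=1/2$ and $\kappa=\theta^2/3$. The function $w$ is continuously differentiable, and $w''/2\le f-\kappa$ away from $\pm\theta$. Since $P_rf\le f+r$, it follows that
$$P_\tau w\le w+\tau(f-\kappa)+\tau^2/2.\tag{A.1}$$

*Part (a).* Let $\mathbb E_j$ and $\mathbb P_j$ denote conditioning on $\zeta$ and all noise paths except $v_j$. Let $\mu_t$ be the law of $v_j(t)$ given $O_{\{j\}}(t)$, and let $e_j(t)$ be the deviation of $v_j(t)$ from the mean of $\mu_t$. The path up to the last transmission is known, and its continuation is a Brownian motion conditioned on an event of positive probability. Hence $\mu_t$ is a point mass or has a density. Set
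$$V_j(t):=\mathbb E_j\int w\,d\mu_t^*\in[0,1/2].$$

Given $O_{\{j\}}(s)$, the law of $v_j(s+\tau)$ is $\nu:=\mu_s*\mathcal N(0,\tau)$. Let $\nu_0\le\nu$ be the part of this law on which $j$ is silent in $(s,s+\tau]$. On that event, $\mu_{s+\tau}$ is the normalization of $\nu_0$. With $q_j:=\mathbb P_j(n_j(s,s+\tau]\ge1)$, we obtain $V_j(s+\tau)\le q_j/2+\mathbb E_j\int w\,d\nu_0^*$. By (1) and (A.1),
$$V_j(s+\tau)-V_j(s)\le\frac{q_j}2+\tau\big(\mathbb E_jf(e_j(s))-\kappa\big)+\frac{\tau^2}2-\mathbb E_j\int w\,d(\nu^*-\nu_0^*).\tag{A.2}$$

The last integral is nonnegative, and $e_j$ is continuous between round times. Summing (A.2) over ever finer partitions of $[s,s+\tau]$ shows that
$$G_j(s):=\tfrac12\mathbb E_jn_j(s,s+\tau]+\int_s^{s+\tau}\big(\mathbb E_jf(e_j(t))-\kappa\big)dt-V_j(s+\tau)+V_j(s)\ge0.$$
Taking $s=0$ and $\tau=M$, and using $f(x)\le x^2$, proves (a).

*Part (b).* We first bound $G_j(s)$ from below in terms of $q_j$. Let $\epsilon:=1/(24n)$ and $\gamma:=w(\theta-\epsilon)>0$. Fix $\tau\in(0,1]$ with $\tau/\epsilon^2+3\tau/\gamma\le1/(8n)$.

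The measure $\nu^*-\nu_0^*$ is dominated by $\nu^*$ and has expected mass $q_j$. The last expectation in (A.2) is therefore at least $\gamma\big(q_j-\mathbb E_j\nu^*(|x|>\theta-\epsilon)\big)$. The density of $\nu^*$ is at most $1/(2|x|)$, so the set $\theta-\epsilon<|x|\le\theta+2\epsilon$ has mass at most $3\epsilon$. By (1) and Chebyshev's inequality,
$$\mathbb E_j\nu^*(|x|>\theta+2\epsilon)\le\mathbb P_j(|e_j(s)|>\theta+\epsilon)+\tau/\epsilon^2.$$
Since $\tau\theta^2+\tau^2/2\le3\tau$, inequality (A.2) now gives
$$G_j(s)/\gamma\ge q_j-\frac1{4n}-\mathbb P_j(|e_j(s)|>\theta+\epsilon).\tag{A.3}$$

Let $U$ be the closed neighborhood of agent $i$, and define
$$Y(t):=\Big|e_U(t)-\sum_{j\in U}\xi_je_j(t)\Big|^2+\sum_{j\in U}\big(e_j(t)^2-\theta^2\big)_+.$$
By (2),
$$D_U(t)=\sum_{j\in U}\mathbb Ef(e_j(t))+\mathbb EY(t).\tag{A.4}$$
Put $b^2:=(n+1)(n\theta^2+1)$. By the Cauchy–Schwarz inequality, $|e_U|\ge b$ implies $Y\ge1$. Also, $|e_j|>\theta+\epsilon$ implies $Y\ge\epsilon$.

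Let $\Delta:=v_i(s+\tau)-v_i(s)$ and $E:=\{|\Delta|\ge b\}$. The probability $p:=\mathbb P(E)>0$ depends only on $n$. Since $i$ is not adjacent to the leader, $i\notin\partial U$. Hence, if no neighbor of $i$ transmits in $(s,s+\tau]$, then $O_U(s+\tau)$ is $O_U(s)$ followed by silence. On this event, $e_U(s+\tau)=\xi_i\Delta+y$, where $y$ is defined on the whole probability space and is independent of $\Delta$. On $E$, at least one of $|y\pm\xi_i\Delta|$ is at least $b$. By symmetry of $\Delta$,
$$p/2\le\mathbb P(E,\ \text{some neighbor of $i$ transmits in }(s,s+\tau])+\mathbb EY(s+\tau).$$

For $j\ne i$, the event $E$ is measurable with respect to the conditioning in $\mathbb E_j$. Multiply (A.3) by $\mathbb 1_E$, take expectations, and sum over the neighbors of $i$. As all $G_j\ge0$, we obtain
$$\frac1\gamma\sum_{j\in U}\mathbb EG_j(s)+\frac n\epsilon\mathbb EY(s)+\mathbb EY(s+\tau)\ge\frac p4.\tag{A.5}$$
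By the definition of $G_j$,
$$0\le\frac1\tau\int_0^{M-\tau}\mathbb EG_j(s)\,ds\le\tfrac12\mathbb En_j(0,M]+\int_0^M\mathbb Ef(e_j(t))\,dt-\kappa(M-\tau)+\tfrac12.$$
Integrate (A.5) over $[0,M-\tau]$, and use $\tau/\gamma\le1$ and (A.4). This proves (b) with $\delta_n=p/(4(1+n/\epsilon))$. □

## Appendix B. Proof of Lemma 4

Number the chain $1,\dots,k$, so that $\partial U=\{1,k\}$. Fix $t\ge1$, and write $O=O_U(t)$ and $D=D_U(t)$. For an integer $\Lambda\ge1$, call $0,1/\Lambda,\dots,1$ the *levels*. Let $a_j$ be the largest level $a$ such that agent $j$ is silent in $(t-a,t]$. Then $a_j\ge A_j(t)-1/\Lambda$. Put
$$\Delta_i^a:=\xi_i\big(v_i(t)-v_i(t-a)\big).$$

### Two tools

**Lemma 6.** *Let $I_1\supseteq\dots\supseteq I_\Lambda$ be fixed, possibly empty intervals in $U$. Let $a_i^*$ be the largest $l/\Lambda$ with $i\in I_l$, or zero if there is none. Force the end agents of each $I_l$ to be silent in $(t-l/\Lambda,t]$, and let $O'$ be the resulting outside view. Then $O'$ is a function of $\zeta$, the noise outside $U$, and the paths $v_i$ on $[0,t-a_i^*]$, $i\in U$. Moreover, $O'=O$ whenever the forced silences also occur in the original execution.*

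**Proof.** Call $i\in U$ hidden at time $s\le t$ if $s>t-a_i^*$. The hidden agents form an interval that grows with $s$ and whose end agents are forced to be silent. Among the hidden agents, only these end agents can belong to $\partial U$ or be adjacent to a node that is not hidden. By induction over the rounds, the downlink and the symbols of all agents that are not hidden depend only on the stated data. The last claim also follows by induction over the rounds. □

The second tool controls the bias caused by choosing such a modification after seeing the noise, cf. [15].

**Lemma 7.** *For each $\lambda$ in a finite set, let $Z_\lambda$ be a centered Gaussian vector with covariance $\Sigma_\lambda$, where $\operatorname{tr}\Sigma_\lambda^2\le\omega^2$. Let $Y_\lambda$ be independent of $Z_\lambda$. Then every random index $\pi$ satisfies*
$$\mathbb E|Z_\pi+Y_\pi|^2\ge\mathbb E\operatorname{tr}\Sigma_\pi-2\omega\sqrt{H(\pi)}.$$

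**Proof.** Let $X_\lambda:=\operatorname{tr}\Sigma_\lambda-|Z_\lambda+Y_\lambda|^2$ and $\beta>0$. For fixed $y$, a Gaussian integral gives
$$\mathbb Ee^{-\beta|Z_\lambda+y|^2}\le\det(I+2\beta\Sigma_\lambda)^{-1/2}\le e^{-\beta\operatorname{tr}\Sigma_\lambda+\beta^2\omega^2}.$$
With $p_\lambda:=\mathbb P(\pi=\lambda)$, Jensen's inequality yields
$$\beta\,\mathbb EX_\pi-H(\pi)=\mathbb E\ln\big(p_\pi e^{\beta X_\pi}\big)\le\ln\sum_\lambda p_\lambda\mathbb Ee^{\beta X_\lambda}\le\beta^2\omega^2.$$
Optimize over $\beta$. □

### Part (a)

Let $I_l$ be the smallest interval that contains all $j$ with $a_j\ge l/\Lambda$, and let $\pi:=(I_1,\dots,I_\Lambda)$. Then $H(\pi)\le2\Lambda\ln k$. Write $\mathbb E[S_U(t)\mid O]=g(O)$. For each value $\lambda$ of $\pi$, take $a_i^*$ and $O'$ from Lemma 6, and set
$$Z_\lambda:=\sum_{i\in U}\Delta_i^{a_i^*},\qquad Y_\lambda:=\sum_{i\in U}\xi_iv_i(t-a_i^*)-g(O').$$
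These vectors are independent. On $\{\pi=\lambda\}$, we have $Z_\lambda+Y_\lambda=e_U(t)$ and $\operatorname{tr}\Sigma_\lambda=\sum_ia_i^*\ge\sum_ia_i$. Furthermore, $\operatorname{tr}\Sigma_\lambda^2\le\sum_{i,j\in U}Q_{ij}^2\le k\|Q\|$. With $y:=(\|Q\|\ln k/k)^{1/3}$, Lemma 7 gives
$$D\ge\sum_{i\in U}\mathbb EA_i(t)-k/\Lambda-2k\sqrt{2\Lambda y^3}.$$
For $y\ge1$, inequality (6) is trivial. Otherwise, take $\Lambda=\lceil1/y\rceil\le2/y$. □

### Part (b)

We may assume $D\le k$, since (6) is trivial otherwise. Fix $\Lambda\ge2$ and $\delta\in(0,1/4)$. We write $e_U(t)$ as a sum of martingale increments along the chain and apply Lemma 7 to many increments at once.

*Step 1: The length of the chain.* For an integer $\rho\ge2$, define
$$\nu:=(\Lambda+1)\rho^2,\quad p:=\big\lceil\max\{100\delta^{-4},\ \delta^{-2}\ln\nu\}\big\rceil,\quad\bar r:=\lceil\nu^2/\delta^2\rceil,\quad F(\rho):=\rho\,p^{2\bar r+1}.$$
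Let $\rho_0:=\Lambda$, $\rho_{i+1}:=F(\rho_i)$ and $k:=\rho_{\lceil\Lambda/\delta^2\rceil}$.

For a divisor $r\ge2$ of $k$, partition $U$ into consecutive *$r$-blocks* of length $r$. For a block $B$, let $b(B):=\min B-1$. Let $a(B)$ be the second largest of the values $a_j$, $j\in B$, counted with multiplicity. Let $\alpha(r)\in[0,1]$ be the average of $\mathbb Ea(B)$ over the $r$-blocks.

If $r$ divides $r'$, then $\alpha(r)\le\alpha(r')$. Hence some $\rho=\rho_i<k$ satisfies
$$\alpha(F(\rho))-\alpha(\rho)\le\delta^2/\Lambda.\tag{B.1}$$
Fix this $\rho$ and the corresponding $\nu,p,\bar r$. At most one value in a block exceeds $a(B)$, and $\rho\ge\Lambda$. Thus
$$k\,\alpha(\rho)\ge\sum_{i\in U}\mathbb EA_i(t)-2k/\Lambda.\tag{B.2}$$

*Step 2: A martingale and its candidate values.* The information in $O_{\{j+1,\dots,k\}}(t)$ increases with $j$. Therefore,
$$X_j:=\mathbb E[S_U(t)\mid O_{\{j+1,\dots,k\}}(t)],\qquad0\le j\le k,$$
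is a martingale with $X_k=S_U(t)$ and $\mathbb E|X_k-X_0|^2=D$. Let $\sigma_j$ denote the symbols of agent $j$ up to time $t$. Lemma 1, applied to $\{1,\dots,j\}$ and $\{j+1,\dots,k\}$, gives measurable functions $g_j$ with
$$X_j=\sum_{i\le j}\xi_iv_i(t)+g_j(O,\sigma_j,\sigma_{j+1}),\qquad1\le j<k.$$
Write $W_j^a:=\sum_{i\le j}\Delta_i^a$.

A *label* of a $\rho$-block $B$ is a triple $(a,j,j')$ consisting of a level and two agents $j<j'$ in $B$. There are at most $\nu$ labels. The *true* label has $a=a(B)$, and $j,j'$ are the first two agents of $B$ that are silent in $(t-a,t]$.

Suppose that $(a,j,j')$ is true. After time $t-a$, the agents strictly between $j$ and $j'$ receive messages only from each other and from the downlink, which is a function of $O$. So $\sigma_j$ and $\sigma_{j+1}$ can be recomputed from $O$, all noise up to time $t-a$, and the noise in $B$. For a measurable function $\Psi$ that depends only on $B$ and the label, we thus have on this event
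$$X_j-W_{b(B)}^a=\Psi\big(O,\ v|_{[0,t-a]},\ (v_i)_{i\in B}\big).\tag{B.3}$$
We call the right-hand side the *candidate* of the label. It is defined whether or not the label is true.

*Step 3: A scale that separates the candidates.* For $r=1,\dots,\bar r$, let $\eta_r:=\rho p^{2r}$. The intervals $(\delta\sqrt{\eta_r},\,10\sqrt{p\eta_r}/\delta]$ are disjoint because $p\ge100\delta^{-4}$. The candidates of a block have at most $\nu^2$ pairwise distances. Hence, for some $r$, the probability that one of these distances lies in the $r$-th interval is at most $\delta^2$ on average over the $\rho$-blocks. Put $\eta:=\eta_r$ and $m:=p\eta$. Note that $m$ divides $F(\rho)$.

Call a $\rho$-block $B$ inside an $m$-block $\Omega$ *good* if the following hold.

- (G1) $a(B)=a(\Omega)$.
- (G2) $|X_j-X_{b(B)}|\le\delta\sqrt\eta$ for all $j\in B$.
- (G3) No two candidates of $B$ have a distance in $(\delta\sqrt\eta,\,10\sqrt m/\delta]$.
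- (G4) $|X_{b(B)}-X_{b(\Omega)}|\le\sqrt m/\delta$.
- (G5) $|W^a_{b(B)}-W^a_{b(\Omega)}|\le\sqrt m/\delta$ for all levels $a$.

On average over the $\rho$-blocks, each condition fails with probability at most $\delta^2$. For (G1), this follows from (B.1), since $a(\Omega)-a(B)$ is a nonnegative multiple of $1/\Lambda$. For (G2), Doob's inequality and $D\le k$ give the bound $\rho/(\delta^2\eta)\le\delta^2$. For (G3), it is the choice of $r$. For (G4), use Chebyshev's inequality and $D\le k$. For (G5), use Doob's inequality in the parameter $a$.

By averaging, we can select one $\rho$-block in every $\eta$-block, always at the same position, such that the selected blocks are bad with average probability at most $5\delta^2$.

*Step 4: Identifying the true candidates.* Fix an $m$-block $\Omega$ with selected blocks $B_1,\dots,B_p$, and put $b_q:=b(B_q)$. Let $\beta_\Omega$ be the average probability that these blocks are bad. Let $\pi$ record which of them are good, together with the true labels of the first and last good block, if any. Then
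$$H(\pi)\le pH_2(\beta_\Omega)+2\ln\nu\le p\big(H_2(\beta_\Omega)+2\delta^2\big).$$

All good blocks have the level $a=a(\Omega)$, which $\pi$ records. Let $c_q$ be the true candidate of a good block $B_q$, and let $c_*$ be that of the first good block. By (B.3) and (G2), $c_q$ is within $\delta\sqrt\eta$ of $X_{b_q}-W^a_{b_q}$. With (G4) and (G5), this gives $|c_q-c_*|\le5\sqrt m/\delta$.

Let $\tilde c_q$ be the candidate of $B_q$ with level $a$ that is nearest to $c_*$, with ties broken in a fixed order. Then $|\tilde c_q-c_q|\le10\sqrt m/\delta$. By (G3), this distance is in fact at most $\delta\sqrt\eta$. Thus every good $B_q$ satisfies
$$|X_{b_q}-W_{b_q}^a-\tilde c_q|\le2\delta\sqrt\eta.\tag{B.4}$$
Unlike $c_q$, the vector $\tilde c_q$ is determined by $\pi$ and the candidates of level $a$.

*Step 5: Applying Lemma 7.* Let $T$ be the set of $q<p$ for which $B_q$ and $B_{q+1}$ are both good. Fix a value $\lambda$ of $\pi$ with $T\ne\emptyset$. It fixes $T$, the level $a$, and the first agents $j_-$ and $j_+$ in the two recorded labels. Force $j_-$ and $j_+$ to be silent in $(t-a,t]$, and let $O'$ be the resulting outside view. Define $\tilde c_q'$ like $\tilde c_q$, with $O'$ in place of $O$ in all candidates. For $q\in T$, set
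$$Z_q:=\sum_{b_q+\rho<i\le b_{q+1}}\Delta_i^a,\qquad Y_q:=\tilde c_{q+1}'-\tilde c_q'+\sum_{i\in B_q}\Delta_i^a.$$

The agents that occur in $Z_q$ lie between $j_-$ and $j_+$ and belong to no selected block. By Lemma 6 and the form of (B.3), the stacked vector $(Y_q)_{q\in T}$ is independent of $(Z_q)_{q\in T}$. The $Z_q$ are independent, so their joint covariance satisfies
$$\operatorname{tr}\Sigma_\lambda=(\eta-\rho)\,a\,|T|,\qquad\operatorname{tr}\Sigma_\lambda^2\le p\eta^2.$$
If $T=\emptyset$, we use zero vectors.

Each bad block removes at most two of the $p-1$ possible indices from $T$. Also, $1/p+\rho/\eta\le\delta^2$. With the vectors evaluated at $\lambda=\pi$, Lemma 7 gives
$$\mathbb E\sum_{q\in T}|Z_q+Y_q|^2\ge m\Big(\mathbb Ea(\Omega)-\delta^2-2\beta_\Omega-2\sqrt{H_2(\beta_\Omega)+2\delta^2}\Big).\tag{B.5}$$

On $\{\pi=\lambda\}$, we have $O'=O$. Hence (B.4) shows that $Z_q+Y_q$ is within $4\delta\sqrt\eta$ of $X_{b_{q+1}}-X_{b_q}$ for $q\in T$. Now sum (B.5) over all $\Omega$. By Minkowski's inequality and the orthogonality of martingale increments, the left-hand sides add up to at most
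$$(\sqrt D+4\delta\sqrt k)^2\le D+12\delta k.$$
On the right, the average of $\beta_\Omega$ is at most $5\delta^2<1/2$. Using concavity, $\alpha(m)\ge\alpha(\rho)$ and (B.2), we arrive at
$$D\ge\sum_{i\in U}\mathbb EA_i(t)-k\Big(\frac2\Lambda+12\delta+11\delta^2+2\sqrt{H_2(5\delta^2)+2\delta^2}\Big).$$
The bracket is at most $\varepsilon$ for large $\Lambda$ and small $\delta$, and $k$ depends only on these two parameters. □

## Appendix C. Proof of Lemma 5

*Part (a).* Every spanning tree has at most $\ell N+1$ leaves. By the result from [16] quoted in Section 2, at most $4\ell N-2$ nodes have degree different from two. Let $\mathcal X$ consist of these nodes and the leader. Since $\mathcal G$ is connected, the components of $\mathcal G-\mathcal X$ are paths, and they are the maximal chains.

Fix a spanning tree. A chain whose incident edges all belong to the tree links two nodes of $\mathcal X$. These links form a forest, so there are fewer than $|\mathcal X|\le4\ell N$ of them. Every other chain contains a leaf of the tree, so there are at most $\ell N$ such chains.

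*Part (b).* We use two classical domination arguments [19,20].

First, suppose that every agent belongs to a set $\mathcal D$ of agents or is adjacent to $\mathcal D\cup\{0\}$. As long as this dominating set is disconnected, adding at most two nodes merges two of its components. Once it is connected, all remaining agents can be attached as leaves. Hence $(1-\ell)N\le3|\mathcal D|$.

Second, the agents with at least $d$ neighboring agents can be dominated by at most $N(1+\ln d)/d$ agents. Indeed, select every agent independently with probability $(\ln d)/d$. Each of the agents in question remains undominated with probability at most $1/d$, and we add those that do.

Call an agent *low* if it is not adjacent to the leader and has degree less than $d$. Call an agent *crowded* if it lies in the closed neighborhoods of more than $d^2$ low agents. By double counting, at most $N/d$ agents are crowded. Let $\mathcal Y$ be the set of low agents whose closed neighborhood contains no crowded agent.

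The set from the second argument, the crowded agents and $\mathcal Y$ together form an admissible set $\mathcal D$. Therefore,
$$\varepsilon N/3\le N(2+\ln d)/d+|\mathcal Y|,$$
and so $|\mathcal Y|\ge\varepsilon N/6$. The closed neighborhood of an agent in $\mathcal Y$ meets those of at most $d^3$ agents in $\mathcal Y$, including its own. A greedy choice yields at least $|\mathcal Y|/d^3$ disjoint neighborhoods. □
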